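# Deciding Separation Logic with Overlaid Heap Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separation logic SLAH describes the heap lists of memory allocators, with an upper bound on the size of their chunks. Satisfiability of one SLAH formula is NP-complete. We ask what happens when several formulas are asserted of the same memory. The headers of one list may then lie inside the chunks of another, and the lists compete for cells. We show that Boolean combinations of quantifier-free SLAH formulas still have computable Presburger summaries, and that their satisfiability problem is in 2NEXP. The problem is NP-complete for each fixed positive number of positively occurring spatial formulas, and PSPACE-complete when all size bounds are numerals or ∞. It is NEXP-complete for each fixed positive number of symbolic size bounds. Hardness holds already for plain conjunctions in which a single list has a symbolic bound. If a variable may give the exact size of the chunks instead of an upper bound, satisfiability is undecidable for the conjunction of two symbolic heaps.

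## 1 Introduction

*Context.* A heap list is a block of memory cut into chunks, each of which stores its size in its first cell, the *header*. Su, Wu and Sighireanu [16] added a predicate for such lists to array separation logic [1] (see also [9]). Their atom $\mathtt{hls}(x,y;v)$ describes a list from $x$ to $y$ with chunk sizes between $2$ and $v$. For the resulting logic SLAH, they show that satisfiability is NP-complete and quantifier-free entailment is coNP-complete. Their main tool is a Presburger formula that summarizes one list.

SLAH formulas are symbolic heaps, so they have no classical conjunction between spatial formulas. Conjunction is needed to combine two descriptions of one state, for instance in the analysis of overlaid data structures [10]. For ordinary linked lists it is cheap: Boolean combinations of symbolic heaps have an NP-complete satisfiability problem ([13]; see [4, Prop. 2.1], and [3] for richer Boolean fragments).

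*Motivation.* Heap lists behave differently, because a list owns the bodies of its chunks but does not constrain their contents. Another list can run through these bodies, and the two are then no longer described by their individual summaries. This leads to our question: *do overlaid heap lists have a joint summary, and how hard is it to decide whether they fit into one memory?*

*Contribution.* We prove that joint Presburger summaries exist, and we obtain the following bounds for Boolean combinations of quantifier-free symbolic heaps.

| Restriction | Satisfiability |
|---|---|
| at most $w$ positive spatial formulas, for fixed $w\ge1$ | NP-complete |
| all size bounds are numerals or $\infty$ | PSPACE-complete |
| at most $r$ symbolic size bounds, for fixed $r\ge1$ | NEXP-complete |
| none | NEXP-hard, in 2NEXP |
| two conjuncts, exact symbolic chunk sizes added | undecidable |

Overlaid lists are a finite, parametric form of *pinwheel scheduling* [8], in which every task must recur within its own deadline. Fotakis et al. [5] recently proved that pinwheel scheduling is PSPACE-complete, which gives our PSPACE lower bound. Our main result is that one unknown deadline raises the complexity to NEXP. To our knowledge, neither overlaid heap lists nor this parametric scheduling problem have been studied before.

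Several ingredients come from earlier work. The distinction between small and large deadlines is in the spirit of Gąsieniec, Smith and Wild [6], who treat infinite schedules. Our clause gadget adapts the strips, ports and checker of [5, Section 3]. Encoding truth assignments by residues goes back to Stockmeyer and Meyer [15]. The new difficulty is that our schedules must leave exponentially many cells vacant, and none of these cells may allow the simulation to be corrupted. We solve it with a rigid packing of arithmetic progressions.

*Organization.* Section 2 gives an example and an overview, and Section 3 defines the logic. Sections 4 and 5 establish the upper and lower bounds. Section 6 treats exact chunk sizes. The longer proofs of lemmas are in the appendices.

## 2 Motivating example and overview

For a fixed variable $z$, put
$$\mathtt{lay}(x,y;v)\ \triangleq\ \mathtt{blk}(0,x)*\mathtt{hls}(x,y;v)*y\mapsto0*\mathtt{blk}(y+1,z).$$
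This formula says that the memory $[0,z)$ contains a list ending in a zero cell. Conjoin three such formulas, with distinct endpoints and bounds $2$, $4$ and $v$. Lists that share a header coincide from there on and reach the same zero cell, so the three lists have disjoint headers.

The first list uses every second cell, and the second uses at least every second remaining cell. For a fixed $v$, the lists can therefore overlap on arbitrarily long regions exactly when $v\ge4$. If the bound $4$ is replaced by $3$, the first two lists use every cell of their common region. The third must then cross that region in one chunk.

The decision procedure generalizes these two cases. The lists with small bounds form a finite automaton that reads the addresses in order. In a strongly connected component that can leave a cell vacant, vacancies can be made frequent enough for all lists with large bounds. Outside such components there are boundedly many vacancies, and we name them by variables.

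The number of these isolated vacancies can be exponential, and the lower bound exploits this. We build lists with numerical bounds that leave at most $N+1$ cells vacant in a long region, where $N$ is exponential. A further list with bound $v$ and length $Nv$ must use all of these cells, and forces them to be exactly $v$ apart. The other lists test each of the $N$ distances modulo a prime of their choice. Thus $v$ acts as an exponentially long witness that can be read many times.

## 3 BSLAH, the Boolean closure of SLAH

**Definition 1 (Syntax).** Variables range over $\mathbb N$, and numerals $n$ are written in binary.
$$\begin{aligned}
t&::=x\mid n\mid t+t\\
\Sigma&::=\mathtt{emp}\mid t\mapsto t\mid\mathtt{blk}(t,t)\mid\mathtt{hls}(t,t;t)\mid\mathtt{hls}(t,t;\infty)\mid\Sigma*\Sigma\\
\varphi&::=t=t\mid t\le t\mid\Sigma\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi
\end{aligned}$$
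A *symbolic heap* is a conjunction of arithmetic literals and one spatial formula $\Sigma$. The last argument of $\mathtt{hls}$ is its *bound*. A bound is *symbolic* if it contains a variable; other terms are identified with numerals. The *width* of $\varphi$ is the number of occurrences of maximal spatial formulas under an even number of negations.

**Definition 2 (Semantics).** As in [16], a model consists of a stack $s$, which evaluates terms, and a heap $h:\mathbb N\rightharpoonup\mathbb N$. We write terms for their values.

- $\mathtt{emp}$ holds if $h$ is empty.
- $x\mapsto u$ holds if $\mathrm{dom}\,h=\{x\}$ and $h(x)=u$.
- $\mathtt{blk}(x,y)$ holds if $x<y$ and $\mathrm{dom}\,h=[x,y)$.
- $\mathtt{hls}(x,y;v)$ holds if $\mathrm{dom}\,h=[x,y)$ and there are $x=t_0<\dots<t_q=y$, with $q\ge0$, such that $h(t_j)=t_{j+1}-t_j\in[2,v]$ for all $j<q$. Its *headers* are $t_0,\dots,t_{q-1}$.
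- $\Sigma*\Sigma'$ holds if $h$ is a disjoint union of heaps satisfying $\Sigma$ and $\Sigma'$.

The other connectives are classical.

**Definition 3 (Overlay constraint).** A *$v$-path from $p$ to $q$* is a finite set of integers with minimum $p$ and maximum $q$ whose consecutive elements differ by at least $2$ and at most $v$. The constraint $\mathtt{Ov}_k\big((p_i,q_i,v_i)_{i\le k}\big)$ says that there are pairwise disjoint $v_i$-paths from $p_i$ to $q_i$.

## 4 Satisfiability problem of BSLAH: upper bounds

**Theorem 1.** *For every BSLAH formula $\varphi$, one can compute an existential Presburger formula defining $\{s:\exists h.\ s,h\models\varphi\}$. Satisfiability is in 2NEXP. It is in NP for every fixed width, in PSPACE without symbolic bounds, and in NEXP for every fixed number of distinct symbolic bounds.*

The first step removes negation and the merging of lists (Appendix A).

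**Lemma 1.** *A nondeterministic polynomial-time procedure maps $\varphi$ to conjunctions of linear constraints and overlay constraints. A stack satisfies $\varphi$ with some heap iff it extends to a solution of some output. If $\varphi$ has width $w$, each overlay constraint has at most $2w$ paths. Its bounds are numerals or symbolic bounds of $\varphi$.*

The second step summarizes an overlay constraint (Appendix B).

**Lemma 2 (Summary of overlays).** *Call some indices of $\mathtt{Ov}_k$ small, fix the values of their bounds, and let $Q=\prod_{i\text{ small}}(v_i+2)$. A nondeterministic procedure, running in time polynomial in $k$ and $Q$, outputs systems of linear constraints with the following property. Whenever all other bounds are at least $60k^2Q^2$, the overlay constraint holds iff its arguments extend to a solution of some output.*

*If all indices are small, there is also such a procedure whose space and output size are polynomial in $k$ and $\log Q$.*

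*Proof of Theorem 1.* Given values of the bounds, start with no small index. While some other index has $v_i<60k^2Q^2$, declare it small and update $Q$. Each step multiplies $Q$ by at most $61k^2Q^2$. The process therefore ends with $Q\le2^{2^{O(k)}}$, and Lemma 2 then applies.

There are finitely many choices of small indices and values within this limit. For each, take the outputs of Lemma 2, together with constraints saying that the small bounds have the chosen values and the others are at least $60k^2Q^2$. The disjunction of these systems defines $\mathtt{Ov}_k$. With Lemma 1, we obtain the summary of $\varphi$.

Existential Presburger arithmetic is in NP [7]. Guessing one system for each overlay constraint gives the 2NEXP bound. For fixed width, the formulas defining $\mathtt{Ov}_k$ with $k\le2w$ are fixed, which gives NP. Without symbolic bounds, we declare all indices small and use the second part of Lemma 2, which gives PSPACE.

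With $r$ distinct symbolic bounds, start by declaring small all indices with numerical bounds. In each step, add all indices that share one symbolic bound. There are at most $r$ steps, so $\log Q\le|\varphi|^{O(r+1)}$. This gives NEXP for fixed $r$. ∎

Entailment $\varphi\models\psi$ is unsatisfiability of $\varphi\wedge\neg\psi$, so it is decidable too. In particular, entailments $A_1\wedge\dots\wedge A_w\models B_1\vee\dots\vee B_q$ between symbolic heaps are in coNP for fixed $w$ and arbitrary $q$.

## 5 Satisfiability problem of BSLAH: lower bounds

NP-hardness at width one is known [1,16]. This section proves the other two lower bounds.

**Theorem 2.** *Satisfiability of conjunctions of symbolic heaps is PSPACE-hard when all bounds are numerals. It is NEXP-hard when exactly one atom has a symbolic bound.*

### 5.1 From conjunctions to disjoint paths

**Lemma 3.** *Suppose that the $y_i$ are distinct, $x_i>0$ and $y_i+1<z$. Then $\bigwedge_i\mathtt{lay}(x_i,y_i;v_i)$ holds in some heap iff there are pairwise disjoint $v_i$-paths from $x_i$ to $y_i$.*

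*Proof.* In a model, the headers of list $i$ together with $y_i$ form a path. Two paths that meet continue together to the first zero cell, so they have the same endpoint. Conversely, store in each element of a path the distance to the next element, and store $0$ in all remaining cells of $[0,z)$. ∎

Pinwheel scheduling asks, for $d_1,\dots,d_n$ in binary, whether some infinite sequence contains each $i$ in every $d_i$ consecutive positions. It is PSPACE-complete [5, Theorem 1.1]. Take lists with bounds $v_0=2$ and $v_i=2d_i$ and with distinct endpoints. With a fresh variable $u$, require for $i\ge1$ that
$$x_0\le x_i\le u,\qquad u+2\textstyle\prod_jd_j+4\le y_i\le y_0 .$$
Path $0$ occupies one parity class. The others form, on the opposite class, a pinwheel schedule long enough to repeat its vector of waiting times. Hence the conjunction is satisfiable iff an infinite schedule exists. This proves the first claim of Theorem 2.

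### 5.2 Equally spaced emissions

We reduce from Succinct 3-SAT, which is NEXP-complete [12]. An instance is a circuit describing a 3-CNF with $N$ clauses, where $N$ is a power of two.

Consider a 3-CNF transition relation $F(X,X')$ on bit vectors, a distinguished bit $\mathit{flag}$, and states $I_0,I_1$ with $F(I_0,I_1)$ and $F(I_1,I_0)$. A *history* is a sequence $(X_n)$, indexed by $\mathbb Z$ or an initial segment of it, that follows $F$ and has $X_n=I_{n\bmod2}$ for all sufficiently negative $n$. The *idle* history has $X_n=I_{n\bmod 2}$ throughout. An *emission* is an odd $n$ with $\mathit{flag}(X_n)=1$.

**Lemma 4.** *From an instance one can compute $F,I_0,I_1$ in polynomial time such that:*

1. *In every history the flag is $1$ at even indices, emissions are at least $4$ apart, and there are at most $N+1$ emissions.*
2. *The instance is satisfiable iff some history has $N+1$ equally spaced emissions. That history can be taken to be indexed by $\mathbb Z$ and idle for $n\le2$.*

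*Proof.* We describe a nondeterministic process that uses polynomial space. It tracks the parity of $n$, sets the flag at even steps, and idles until it chooses to make emission number $0$.

After emission $j<N$, it picks a literal of clause $j$, say on variable $i$. It guesses a number $p$ of polynomially many bits and counts steps modulo $p$. In parallel, it verifies that $p$ is the $i$-th odd prime. Once this has succeeded and at least four steps have passed, it may emit at an odd step. The count must then be zero if the literal is positive, and nonzero if it is negative. After emission $N$, the process runs forever without emitting.

If the emissions have common spacing $\ell$, make variable $i$ true iff the $i$-th odd prime divides $\ell$. This satisfies every clause. Conversely, the Chinese remainder theorem represents any satisfying assignment by an arbitrarily large even $\ell$. Including the gate values of the transition circuit in $X'$ makes $F$ a 3-CNF. ∎

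### 5.3 Calendars that tolerate faults

**Definition 4 (Calendar and run).** A *calendar* has $k$ *movers*, each with an *ascent bound* $\delta$. For each *day* $i\in\mathbb Z$ it has a set $H_i$ of $k$ integer *hours*, which depends only on $i\bmod T$.

A *run*, on an initial segment of the days, selects *enforced* days. On each enforced day $i$ it assigns the movers bijectively to $H_i$. It must satisfy the following conditions.

- Successive enforced days are $1$ or $12$ apart. A pair at distance $12$ is a *lapse*, and lapses are at least $3T/2$ days apart.
- Between successive enforced days at distance $q$, the hour of each mover increases by at most $q\delta$. In each lapse, at most one mover is *exempt* from this condition.

The next lemma is proved in Appendix C.

**Lemma 5.** *From $F$ one can compute a calendar in polynomial time. Its period $T\ge10^4$ is a power of two, its hours lie in $[-3G,3G]$, and its ascent bounds lie in $[0,G+1]$. The numbers $k,T,G$ are polynomially bounded. Moreover:*

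1. *Every history indexed by $\mathbb Z$ has a standard placement of the movers on all days. It respects the ascent bounds, except that for each $n$ with $\mathit{flag}(X_n)=0$ one mover may exceed its bound between days $nT-1$ and $nT$. The placement on day $i$ depends only on the $X_n$ with $n\le i/T+1$. The idle placement has period $2T$ and is computable in polynomial time.*
2. *Every run that agrees with the idle placement on all sufficiently negative enforced days determines a history, defined while day $(n+1)T$ is within the run. Whenever $\mathit{flag}(X_n)=0$, a lapse with an exempt mover lies within $T/50$ days of day $nT$.*

### 5.4 A rigid frame

We now realize the calendar by disjoint paths. We call integers *slots*, and the elements of a path the *visits* of a *task*. A *schedule up to $L$* gives the tasks pairwise disjoint sets of visits. Each set is unbounded below and reaches $L$ or beyond, and its consecutive elements differ by at least $2$ and at most the bound of the task.

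Put
$$K=14k,\quad D=K(G+1)+k,\quad \nu=4(kT+1)TD,\quad \varepsilon=2\nu,$$
$$a=1000T\varepsilon+1,\quad b=a+2,\quad c=a+4,\quad P=abc,\quad W=\lfloor P/T\rfloor,\quad \sigma_i=iP/T .$$
These parameters are polynomially bounded, and $a,b,c$ are odd and pairwise coprime.

The *window* of day $i$ consists of the slots within $4\varepsilon$ of $\sigma_i$. An hour $u\in H_i$ is represented by the *open slot* $\lfloor\sigma_i\rfloor+Ku+\rho$. Here $\rho=0$ on even days, while on odd days $\rho\in[0,k-1]$ is the rank of $u$ in $H_i$. Open slots lie within $\varepsilon$ of $\sigma_i$. The *optional slots* are
$$r_n=\lfloor\sigma_{-1}\rfloor+5\varepsilon+nP\qquad(n\in\mathbb Z).$$

Modulo $T$ we have $bc\equiv15$, $ca\equiv5$ and $ab\equiv3$. Hence $\sigma_i\bmod a$ advances by $15a/T$ each day and runs through all multiples of $a/T$. The same holds modulo $b$ and $c$, with steps $5b/T$ and $3c/T$. So the windows of the $T$ days and the slot $r_0$ have disjoint residues modulo each of $a,b,c$.

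We can therefore define colourings $\alpha,\beta,\gamma:\mathbb Z\to\{0,1\}$, with periods $a,b,c$ respectively, by first prescribing these values of $(\alpha,\beta,\gamma)$:

| Day modulo $T$ | Open slots | Rest of the window |
|---|---|---|
| type 1: $0,\dots,T/2-1$ | $(1,1,1)$ | $(1,0,0)$ |
| type $*$: $-3,-2$ | $(0,0,0)$ | $(1,1,0)$ |
| type 0: all others | $(0,0,0)$ | $(1,0,0)$ |

Give $r_0$ the value $(1,1,1)$. On the residues still uncoloured, set $\alpha=1$ in $[0,0.45a]$, $\beta=0$ in $[0,0.45b]$, and $\gamma=0$ in $[0,0.45c]$. We call these intervals the *arcs*. The slot $r_0$ and the windows of type $*$ avoid the arcs.

Fewer than 47% of the residues are now coloured, and each modulus has an uncoloured interval of length at least $8\nu$. Complete the colourings so that they have $(a-1)/2$, $(b-1)/2$ and $(c-1)/2$ ones per period. Do this so that each has more than $3\nu$ *descents* per period, a descent being a $1$ followed by a $0$.

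A slot is *free* if its three colours agree. Thus the free slots in a window are exactly its open slots. The other slots are partitioned into
$$S_1=\{\alpha=1,\beta=0\},\qquad S_2=\{\beta=1,\gamma=0\},\qquad S_3=\{\gamma=1,\alpha=0\},$$
with periods $m_1=ab$, $m_2=bc$ and $m_3=ca$. This pattern generalizes the classical packing of residue classes with moduli $6$, $10$ and $15$. The tasks are:

- one *frame task* of kind $d$, with bound $m_d$, for each class modulo $m_d$ in $S_d$;
- one *filler*, with bound $P$, for each free class modulo $P$ that is neither open nor optional;
- the $k$ movers, where ascent bound $\delta$ gives the bound $W+K\delta+k\le P/T+D$;
- one *guard*, with bound $2P$.

Every history indexed by $\mathbb Z$ has a *standard schedule*. Frame tasks and fillers take their classes, and the movers follow the standard placement on the open slots. The guard takes $r_n$ for even $n$. When $\mathit{flag}(X_n)=0$, the exceptional mover of Lemma 5(1) makes an additional visit at $r_n$, from which it can reach any open slot of the next day. The unused slots are exactly the $r_n$ with $n$ an emission.

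Two properties of the frame control all other schedules (Appendix D). The first says that a small displacement can only translate it.

**Lemma 6 (Rigidity).** *Let the frame tasks $X$ have classes $C_X$ that make up $S_1,S_2,S_3$. Let $e_X\ge0$ be integers such that the classes $C_X-e_X$ are pairwise disjoint, and put*
$$E(t)=\#\{(X,u):u\in C_X,\ u-e_X<t\le u\}.$$
*Suppose that $E\le1$ outside at most $\nu$ residues modulo $P$. Then the new classes make up either $S_1,S_2,S_3$ or $S_1-1,S_2-1,S_3-1$. In the second case, $E\ge1$ on a whole class modulo $ab$.*

The second says that the free slots contain no other route with one visit per day.

**Lemma 7.** *Let $x$ be real. Suppose that for $T$ consecutive indices $i$ there are free slots $t_i$ with $|t_i-x-\sigma_i|\le\varepsilon$. Then the $t_i$ are open slots of consecutive days.*

A slot is *spare* in a schedule if no frame task, filler or mover visits it. A gap between consecutive spare slots is *long* if its length exceeds $2P-12W$. The following lemma is proved in Appendix E.

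**Lemma 8.** *Let a schedule up to $L$ agree with the idle schedule on the slots $\le0$. Then the following hold below $L-10P$.*

1. *Consecutive spare slots are between $P-\nu$ and $2P$ apart.*
2. *There are integer offsets $\theta(z)$ for the spare slots $z$, and there is a run of the calendar that is idle on all sufficiently negative enforced days. Its lapses correspond bijectively to the long gaps. The days $i$ of the lapse for the gap $(z,z')$ satisfy $|\sigma_i-\theta(z)-(z+z')/2|\le8W$.*
3. *Across each gap, $\theta$ increases by $0$ or $1$. It increases only if the gap is long and its lapse has no exempt mover.*

### 5.5 The reduction

Let $x_X$ be the first positive visit of task $X$ in the idle schedule, and let $v_X$ be its bound. Both are numerals. Consider
$$\mathtt{lay}(x,y;v)\ \wedge\ v\ge2\ \wedge\ y=x+Nv\ \wedge\ \bigwedge_X\big(\mathtt{lay}(x_X,y_X;v_X)\wedge y_X\ge y+20P\big),$$
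together with constraints making the endpoints distinct. The term $Nv$ is built by repeated doubling with fresh variables. The formula has polynomial size, and only its first list has a symbolic bound.

Suppose that the instance is satisfiable. Take the standard schedule of a history from Lemma 4(2), with spacing $\ell$. Its $N+1$ unused slots form a path with steps $v=\ell P$. Cut every task at its first visit that is at least $y+20P$. Lemma 3 then gives a model.

Conversely, take a model. Prefixing the idle schedule to the paths of the tasks gives a schedule up to $y+20P$. Lemmas 8 and 5 give a run and a history. Call the elements of the path from $x$ to $y$ *holes*. There are at least $N+1$ holes. They are spare, and the guard does not visit them. We measure the position of a spare slot $z$ by $z+\theta(z)$, and the position of day $i$ by $\sigma_i$.

The two spare neighbours of a hole are at most $2P$ apart, because the guard has no visit between them. By Lemma 8(1), both adjacent gaps have length within $\nu$ of $P$. By Lemma 8(2), no lapse lies within $1.9P$ of the hole.

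By Lemma 5(2), every odd $n$ with $nP$ within $1.8P$ of the hole is therefore an emission. Take the nearest odd $n$. Since $n\pm2$ are not emissions, the hole is within $0.2P$ of $nP$. Distinct holes thus belong to distinct emissions. There are at most $N+1$ emissions, so every emission has a hole and there are exactly $N+1$ holes. Consecutive holes are then exactly $v$ apart.

Now consider a lapse between the first and last hole, and the odd $n$ with $nP$ nearest to it. This $n$ is not an emission, since otherwise a hole would lie within $1.2P$ of the lapse. So a lapse with an exempt mover lies within $T/50$ days of day $nT$. Lapses are at least $3T/2$ days apart, so it is the same lapse. By Lemma 8(3), $\theta$ is constant from the first hole to the last.

Consequently, consecutive emissions $n<n'$ satisfy $|v-(n'-n)P|\le0.4P$. They are equally spaced, and the instance is satisfiable by Lemma 4. This proves Theorem 2. ∎

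## 6 Lists with exact chunk sizes

Let $\mathtt{hls}^{=}(x,y;v)$ be defined like $\mathtt{hls}(x,y;v)$, but with every chunk of size exactly $v$. Overlaying two such lists defines squaring. The underlying use of the least common multiple of $v$ and $v+1$ is due to Robinson [14].

**Theorem 3.** *With $\mathtt{hls}^{=}$, satisfiability of the conjunction of two quantifier-free symbolic heaps is undecidable.*

*Proof.* For $v\ge2$, consider
$$A=\mathtt{hls}^{=}(x,x+\ell;v),\qquad B=\mathtt{blk}(x,x+1)*\mathtt{hls}^{=}(x+1,x+\ell;v+1).$$
A common model requires $\ell\equiv0\pmod v$ and $\ell\equiv1\pmod{v+1}$. The least such $\ell$ is $v^2$, and for this value the headers are disjoint. For any larger solution, the cell $x+v^2$ would have to store both $v$ and $v+1$. So a common model exists iff $\ell=v^2$.

The identity $(u+u'+2)^2+4=(u+2)^2+(u'+2)^2+2uu'$ turns any Diophantine equation over $\mathbb N$ into linear equations and equations $\ell_j=v_j^2$ with $v_j\ge2$. Place one pair $A_j,B_j$ for each square in consecutive regions of memory. Conjoin the linear equations with $A_1*\dots*A_q$ and $B_1*\dots*B_q$. The result is satisfiable iff the Diophantine equation is solvable, which is undecidable [11]. ∎

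## 7 Conclusion

Heap lists keep their Presburger summaries under Boolean combinations, but conjunction makes them much harder to decide. With numerical bounds the problem is PSPACE-complete, and one symbolic bound makes it NEXP-complete. We have not determined the exact complexity for an unbounded number of symbolic bounds, which lies between NEXP and 2NEXP. We also do not treat quantifiers under negation. For verification, the fixed-width case looks the most useful, since it stays in NP and reduces to linear integer arithmetic.

## A Proof of Lemma 1

All arithmetic guesses below are recorded as linear constraints. Put $\varphi$ in negation normal form and choose one side of each disjunction. What remains consists of arithmetic literals, at most $w$ positive spatial formulas, and negated spatial formulas. If there is no positive one, output the arithmetic literals: a heap whose only cell lies beyond all term values falsifies every spatial formula.

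**Domains.** Otherwise, guess the order of the start and end addresses of all atoms. This determines whether each spatial formula is well formed, meaning that its atoms have properly ordered endpoints and disjoint domains. It also determines whether its domain equals that of the first positive formula. Reject if a positive formula fails one of these tests, and discard the negated formulas that fail one. All remaining formulas have the same domain, so only the cell contents matter.

**Negation.** Each remaining negated formula must contain an atom that fails on its own domain. Guess that atom.

- A points-to atom $t\mapsto u$ fails iff $h(t)=u'$ for some $u'\ne u$.
- An atom $\mathtt{hls}(x,y;v)$ fails iff there is $t\in[x,y)$ such that a list with bound $v$ leads from $x$ to $t$, and $u'=h(t)$ satisfies $u'<2$, $u'>v$ or $t+u'>y$.

With fresh variables, we are left with polynomially many *lists* $(x,y,v)$ and *facts* $h(t)=u$. Empty lists are guessed and removed.

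Call a cell *used* if it is a header or a points-to address of a positive formula. In a model, overwrite every unused cell of the domain by a number larger than all term values. Positive formulas stay true. A failing atom still fails, since it either reads only unchanged cells or reads the large value. We may therefore assume that every header of every list is used.

**Threads.** Call an address *special* if it is an endpoint of a list, the address of a fact, or the first common header of two lists. Name the special addresses by variables and guess their order. A *segment* is an open interval between two consecutive special addresses.

If two lists share a header in a segment, their first common header precedes the segment. They then have the same headers throughout it. So the nonempty header sets in a segment form pairwise disjoint paths, which we call *threads*. Each thread belongs to a list of a positive formula, and each positive formula has at most one list spanning the segment. Hence a segment has at most $w$ threads.

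For each segment, guess its threads, their first and last addresses $p,q$, and the lists that follow each thread. Give each thread the least bound among these lists, and output the overlay constraint for the threads of the segment.

For each list, also guess the special addresses through which it passes. Together with the ends of its threads, these form an increasing sequence from $x$ to $y$. Two neighbours $t<t'$ in this sequence are either the ends of a thread or delimit one chunk. In the second case, add the constraint $2\le t'-t\le v$ and the fact $h(t)=t'-t$. Finally, require that facts with equal addresses have equal values.

A model yields a solution of one such output. Conversely, take a solution. Define $h$ by the facts and, at all elements of a thread except the last, by the distance to the next element. There is no conflict, because facts concern only special addresses and last elements of threads. Fill the rest of the domain arbitrarily. All lists and facts then hold.

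A thread with bound $\infty$ needs no inner elements. Replace it by the singleton paths at $p$ and $q$ with the constraint $q\ge p+2$, or by one singleton if $p=q$. These paths get the bound $2$. This leaves at most $2w$ paths. ∎

## B Proof of Lemma 2

**Walks.** We use three facts about a directed graph with $Q$ vertices. The second is a form of the familiar description of unary automata [2].

(W0) *A walk of length at least $\pi Q$, with $\pi\ge1$, can be shortened by a positive multiple of $\pi$ without changing its ends.* Each of $\pi$ blocks of $Q$ edges contains a closed subwalk. Some nonempty set of these subwalks has total length divisible by $\pi$, and we delete it.

(W1) *The length of any walk lies in a progression $\ell_0+\pi\mathbb N$, with $\ell_0\le2Q^2$ and $0\le\pi\le Q$, all of whose members are lengths of walks with the same ends.* If no vertex repeats, take $\pi=0$. Otherwise, split the walk at a vertex that lies on a cycle of length $\pi\le Q$, and apply (W0) repeatedly to both parts. The two short parts and the cycle certify the progression.

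(W2) *In a strongly connected component containing a given edge, a walk of length $2Q^2$ can be replaced by a walk through that edge with the same length and ends.* There is a closed walk of length $\pi\le2Q$ from the first vertex through the edge. Shorten the given walk by (W0), and prefix copies of this closed walk.

**The automaton.** A vertex records, for each small index $i$, one of *waiting*, *done*, or an *age* in $[1,v_i]$. The age is the distance from the latest element of the path to the address about to be read. There are $Q$ vertices.

An edge reads one address. It either leaves the address *vacant*, or gives it to one small path that is waiting or has age at least $2$. That path then gets age $1$ or becomes done. All other ages increase by one and must stay within their bounds. Disjoint small paths correspond to walks from the all-waiting vertex to the all-done vertex. The remaining paths, which we call *large*, must use vacant addresses.

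**The output.** Guess a sequence of at most $(2k+1)Q$ edges, called *marks*. It starts at the all-waiting vertex and ends at the all-done vertex. The target of each mark must be in the same component as the source of the next. At most $2k$ marks may be internal to any one component. Label some vacant marks with one large index each, using every large index.

Give the marks address variables $t_1,t_2,\dots$, and output the following constraints.

- The number $t_{j+1}-t_j-1$ lies in a progression certified by (W1) for the walk connecting the two marks.
- The marks that start and finish a small path $i$ have addresses $p_i$ and $q_i$. Such edges change the component, so they are among the marks.
- The first and last marks labelled $i$ have addresses $p_i$ and $q_i$.
- Consecutive marks labelled $i$ are at least $2$ apart. They are at most $v_i$ apart, unless both are internal to the same component.

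Suppose that the overlay constraint holds. In the walk of the small paths, mark every edge that changes the component. In each component, also mark the first and last internal edge used by each large path. Label each mark by the large path that uses it, if any. This solves one of the outputs.

Conversely, take a solution and choose connecting walks of the given lengths. Only pairs of marks internal to one component can violate a large bound. Such a component contains a vacant edge. Cut its connecting walks into pieces of length $2Q^2$, with shorter remainders, and apply (W2) to each full piece.

Put $\Lambda=(2k+1)(4Q^2+1)$. Between the first and last internal marks of the component, any $\Lambda$ consecutive addresses contain a full piece, and hence an unmarked vacancy. Cut this range into blocks of length $\Lambda$ and choose one unmarked vacancy in each full block. Offer these vacancies to the large indices cyclically, with period $k+1$, leaving the surplus turns unused.

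Between two consecutive marks labelled $i$, add to path $i$ the vacancies offered to it that are at least $2$ away from both marks. Any $(k+2)\Lambda$ consecutive addresses of the range contain an offer to $i$. So all resulting steps lie between $2$ and $(k+3)\Lambda\le60k^2Q^2\le v_i$. The paths remain disjoint, which proves the first part.

If all indices are small, mark only the at most $2k$ edges that start or finish a path, and drop the conditions on components. The certificates of (W1) can be checked by guessing walks one edge at a time. This takes space polynomial in $k$ and $\log Q$. ∎

## C Proof of Lemma 5

**Bits and rounds.** We use two banks $A,B$, each holding two copies of a state, and one further bit, the *gate*. Let $J$ be the total number of bits. Define two formulas, both of which say that the two copies agree in each bank. In addition:

- $\Phi_1$ says $F(A,B)$ and $\mathit{gate}\to\mathit{flag}(B)$;
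- $\Phi_2$ says $A=B$ and $\mathit{gate}$.

By splitting short clauses and repeating clauses, we write both with exactly $R/4$ clauses, each on three distinct bits. Here $R\ge J+40$ is a power of two. Put $T=256R$.

A *block* consists of four days and checks one clause. A *round* consists of $R$ days and checks one formula. The three rounds before day $nT$ check $\Phi_1$, and the 253 rounds starting at day $nT$ check $\Phi_2$. The *write day* is $-3R$ modulo $T$ for the gate and the bits of $B$, and $0$ modulo $T$ for the bits of $A$.

**Hours and movers.** Put
$$\Gamma=J+40,\qquad\lambda_j=(J-j+1)(\Gamma+3),\qquad Z=2T\lambda_1,\qquad G=10(J+1)Z .$$
Bit $j\in[1,J]$ has a *slow* mover with ascent bound $\lambda_j$ and a *fast* mover with ascent bound $\lambda_j+1$. These are the *data movers*. If the write day of the bit is $w_j$, then on day $i$ it has the *lower hour*
$$jZ+\lambda_j\big((i-w_j)\bmod T\big)$$
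and an *upper hour* that is $\Gamma$ higher. Both lie in *strip* $j$, the interval $[jZ,jZ+Z/2]$. The bit is $1$ when the fast mover has the upper hour. The *port* of a positive literal is the upper hour of its bit, and the port of a negative literal is the lower hour.

There are three more movers, the *probes*. One, the *checker*, has ascent bound $G$, and the other two have ascent bound $G+1$. Thus $k=2J+3$.

Number the days of a block $0,1,2,3$. For $p=1,2,3$, let $u_p$ be the port of the $p$-th literal on day $p$. Day $i$ has one additional hour for each $p$, namely $u_p+(i-p)G$ if $i\ne p$, and $u_p+1$ if $i=p$. We call this sequence of hours *route* $p$.

**Proof of (1).** Data movers follow their hours. On a write day both hours drop by more than $\Gamma$, so the bit can be set freely. Write $X_n$ into $B$ and $\mathit{flag}(X_n)$ into the gate on day $nT-3R$. Write $X_n$ into $A$ on day $nT$. If the gate is $0$, exchange its movers between days $nT-1$ and $nT$. Only its fast mover exceeds its bound in doing so.

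In each block, the checker takes the route of the first true literal, and the other probes take the other routes in a fixed order. On day $p$ of its route, the checker takes $u_p$ and the fast mover at that port takes $u_p+1$. Between blocks all probes descend. This placement has the stated properties.

**Proof of (2).** Call a block *clean* if its first day and the next $J+10$ days are enforced.

*In a clean block, every data mover is in its own strip.* A data mover cannot climb in one day into a higher strip, or from below the strips into a strip, or from a strip to an hour above the strips. Suppose that a mover of bit $j$ is in a strip $j'<j$. Since $\lambda_{j'}-\lambda_j\ge\Gamma+3$, it cannot reach even the lower hour of that strip on the next day, unless that is a write day. So within $J$ days it is below all strips. It stays there, although day $3$ of a block has no hour below the strips. This is a contradiction.

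Hence no data mover is below its own strip during a clean block. On day $0$, the three hours below the strips are therefore taken by the probes. Downward induction on $j$ then places the two movers of bit $j$ in strip $j$. They can neither climb out nor fall out on days $1,2,3$.

*The clause of a clean block is true.* Say that an hour has *level* $l$ if it lies in $[lG,lG+G/10]$. On day $i$ the probes occupy the levels $i-1,i-2,i-3$. A probe climbs at most one level per day, so each climbs exactly one. For some $p$, the checker is therefore at $u_p-G$ on day $p-1$, and at an hour at most $u_p$ on day $p$.

The hour $u_p+1$ is then taken by a data mover. If the port is an upper hour, only the upper mover can reach $u_p+1$. If the port is a lower hour, the upper mover is needed for the upper hour, so the lower mover takes $u_p+1$. In both cases the mover at the port ascends by $\lambda_j+1$, so it is the fast one. The bit has not changed since day $0$, because the lower mover gains at most one hour per day on the lower hour. Thus the literal is true.

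*Bits persist.* Successive clean blocks start at most $J+30<\Gamma$ days apart. By the same estimate, a bit keeps its value between them unless its write day intervenes or one of its movers is exempt. So a lapse changes at most one bit, apart from writes.

Call a round clean if all its blocks are. A lapse spoils at most two consecutive rounds, so any three consecutive rounds include a clean one. For each $n$, choose a clean round among the three before day $nT$, and let $X_n$ be the state in $B$ there. Choose another among the three rounds starting at day $nT$.

Between two successive chosen rounds there is at most one lapse, and in both rounds the copies agree. A single changed bit would destroy this agreement, so the bank that is not written keeps its state. Hence $A=B=X_n$ in the second chosen round, and $A=X_n$ in the next chosen round. It follows that $F(X_n,X_{n+1})$ holds. The sequence is idle for sufficiently negative $n$, so it is a history.

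If $\mathit{flag}(X_n)=0$, the gate is $0$ in the first chosen round and $1$ in the second. So a lapse with an exempt mover lies between them, within $3R<T/50$ days of day $nT$. ∎

## D Proofs of Lemmas 6 and 7

### D.1 Proof of Lemma 6

Identify a residue modulo $P$ with its residues $(x,y,z)$ modulo $a,b,c$. Write $\bar\alpha=1-\alpha$, and likewise for the other colourings.

**The new classes come from colourings.** Let $\alpha'(x)=1$ iff some new class of kind 1 has residue $x$ modulo $a$. Define $\beta'$ from kind 2 and modulus $b$, and $\gamma'$ from kind 3 and modulus $c$. Classes of kinds 1 and 2 with the same residue modulo $b$ intersect. So the new classes of kind 1 lie in $S_1'=\{\alpha'=1,\beta'=0\}$, and cyclically for the other kinds.

Let $A,B,C$ be the numbers of ones of $\alpha',\beta',\gamma'$. Counting classes gives
$$\tfrac{(a-1)(b+1)}4\le A(b-B),\qquad\tfrac{(b-1)(c+1)}4\le B(c-C),\qquad\tfrac{(c-1)(a+1)}4\le C(a-A).$$
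Since $A(a-A)\le(a^2-1)/4$, and likewise for $B$ and $C$, multiplying shows that all these inequalities are equalities. Thus $A=(a\pm1)/2$, and likewise for $B$ and $C$. As $a,b,c$ are distinct, the equalities force the minus signs. So the new classes make up the sets $S'_d$, and the new colourings have as many ones as the old.

**Changes of one colouring.** Write $E=E_1(x,y)+E_2(y,z)+E_3(z,x)$ according to the kinds. Identifying sets with their indicator functions, we have
$$E_d(t)-E_d(t+1)=S_d(t)-S'_d(t).\tag{1}$$
Every class modulo $m_d$ contains more than $\nu$ residues modulo $P$, so $E_d\le1$ everywhere.

Call $x$ a *loss* of $\alpha$ if $\alpha(x)=1$ and $\alpha'(x)=0$, and a *gain* in the opposite case. If $\alpha'\ne\alpha$, both exist.

Let $x$ be a loss. By (1), $E_1(x,y)=1$ whenever $\beta(y)=0$, and $E_3(z+1,x+1)=1$ whenever $\gamma'(z)=1$. Each statement covers more than $\nu$ values. The hypothesis on $E$ therefore forces $E_3(\cdot,x)=0$ and $E_1(x+1,\cdot)=0$. Applying (1) again, and arguing in the same way for a gain, we get
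$$\begin{array}{llll}
x\text{ a loss:}&E_1(x,y)=\bar\beta(y),&E_3(z,x+1)=\gamma'(z-1),&E_3(\cdot,x)=0;\\
x\text{ a gain:}&E_3(z,x)=\gamma(z),&E_1(x+1,y)=\bar\beta'(y-1),&E_1(x,\cdot)=0.
\end{array}\tag{2}$$
The cyclic analogues hold for $\beta$ and $\gamma$.

**It is impossible that exactly one colouring changes.** By symmetry, suppose that only $\alpha$ changes. Take a gain $x$, and let $x+d$ be the next position where $\alpha$ and $\alpha'$ differ. By (1) and (2), $E_1(x+d,y+d)=\bar\beta(y)$ for all $y$. So $x+d$ is a loss, and $\beta$ has period $d$. The number of ones of $\beta$ is coprime to $b$, so $b$ divides $d$.

In the same way, $E_3$ shows that the next change, at $x+d+d'$, is a gain and that $c$ divides $d'$. But $d+d'\le a<b+c$, a contradiction.

**If two colourings change, all are translated.** By symmetry, suppose that $\alpha$ and $\beta$ change. Take losses $x$ of $\alpha$ and $y$ of $\beta$. By (2),
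$$E(x+1,y,z)\ge\gamma'(z-1)+\bar\gamma(z).$$
So $\gamma'(z-1)\le\gamma(z)$ unless $(x+1,y,z)$ is one of the exceptional residues. Since $\gamma$ and $\gamma'$ have equally many ones, $\gamma'(z-1)=\gamma(z)$ for all but at most $2\nu$ values of $z$. If $y$ is not a coordinate of an exceptional residue, this equality holds for all $z$.

As $\gamma$ has more than $3\nu$ descents, it has more than $\nu$ losses. One of them is not a coordinate of an exceptional residue. The same argument for the pair $(\beta,\gamma)$ now gives $\alpha'(x-1)=\alpha(x)$ for all $x$. Applying it next to $(\gamma,\alpha)$ and then to $(\alpha,\beta)$ gives the corresponding identities for $\beta$ and $\gamma$. Hence $S'_d=S_d-1$ for each $d$. By (1), $E_1=1$ on the nonempty set $S_1\setminus S_1'$, which has period $ab$. ∎

### D.2 Proof of Lemma 7

We read the indices $i$ modulo $T$. Let $I_a$, $I_b$, $I_c$ be the sets of indices with $\alpha(t_i)=1$, $\beta(t_i)=0$, $\gamma(t_i)=0$ respectively. Since the $t_i$ are free, $I_a$ is disjoint from $I_b$ and from $I_c$.

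Call the modulus $a$ *near* if $x$ is within $2\varepsilon$ of a multiple of $a/T$, and *far* otherwise. Do the same for $b$ and $c$.

If $a$ is near, write $x\equiv\sigma_{j_a}+\eta_a\pmod a$ with $|\eta_a|\le2\varepsilon$. Then $t_i$ is congruent modulo $a$ to the slot
$$u_{a,i}=\sigma_{i+j_a}+\eta_a+(t_i-x-\sigma_i),$$
which lies in the window of day $i+j_a$. So $I_a$ contains all $i$ for which that day has type 1. Likewise, if $b$ or $c$ is near, then $I_b$ or $I_c$ contains all $i$ for which day $i+j_b$ or $i+j_c$ has type 0.

If $a$ is far, no $t_i$ is congruent to an open slot modulo $a$. Then $I_a$ contains every $i$ for which $(x+\sigma_i)\bmod a$ lies in $[0.01a,0.44a]$. The same holds for $b$ and $c$. The daily steps are the fractions $15/T$, $5/T$ and $3/T$ of the three moduli. Therefore:

- if $a$ is far, $I_a$ meets every $0.05T$ consecutive indices;
- if $b$ or $c$ is far, its set contains $0.08T$ consecutive indices and meets every $0.2T$ consecutive indices.

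Whether $b$ is near or far, $I_b$ contains $0.08T$ consecutive indices. So $a$ is near. Then $I_a$ contains $T/2$ consecutive indices, so $b$ and $c$ are near too.

Every nontrivial translate of the set of type-1 days contains day $T/2$ or day $T-1$, and both have type 0. Hence we may take $j_a=j_b=j_c=j$.

If day $i+j$ has type 1, then $\alpha(t_i)=1$, so $\beta(t_i)=\gamma(t_i)=1$. Both $u_{b,i}$ and $u_{c,i}$ are then open slots of that day, and their difference is $\eta_b-\eta_c$. On an even day such a difference is divisible by $K$. On an odd day it is divisible by $K$ only if it is zero. Hence $\eta_b=\eta_c$.

If day $i+j$ has type $*$, then $\gamma(t_i)=0$, so $u_{a,i}$ and $u_{b,i}$ are open. One day of type $*$ is even and the other is odd, so $\eta_a=\eta_b$. Therefore $t_i\equiv u_{a,i}\pmod P$, and $t_i-u_{a,i}$ does not depend on $i$. The $t_i$ are thus free slots in the windows of consecutive days, and so they are open. ∎

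## E Proof of Lemma 8

**Counting.** Call $t$ *quiet* if no mover has a visit in $[t-2TD,t)$. For $q\in\{1,2\}$, consider the interval $[t,t+qP)$. A frame task or filler with bound $m$ has at least $qP/m$ visits in it. If $t$ is quiet, each mover has at least $qT$ visits in it, since its steps are at most $P/T+D$.

These minimum numbers add up to $q(P-1)$. Call the visits beyond them *excess*. For quiet $t$,
$$\#\{\text{excess visits in }[t,t+qP)\}+\#\{\text{spare slots in }[t,t+qP)\}=q.\tag{3}$$
Any $P$ consecutive slots contain at most $kT+1$ mover visits. They therefore contain at most $2(kT+1)\cdot2TD=\nu$ slots that are not quiet.

Two spare slots at distance less than $P-\nu$ would lie in a common interval $[t,t+P)$ with $t$ quiet, contrary to (3). The visits of the guard are spare and at most $2P$ apart. This proves (1).

Fix a spare slot $z$, and call $[z-P+2W,\ z+P-2W]$ its *zone*. By (3),
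$$\text{no interval }[t,t+P)\text{ with }t\in(z-P,z]\text{ quiet contains an excess visit.}\tag{4}$$

**Frame tasks are periodic in a zone.** Suppose that a frame task with bound $m$ has consecutive visits $u<u'<u+m$ within $P-W$ of $z$. For each of its visits $t\in(u'-P,u]$, the interval $[t,t+P)$ contains an excess visit. The intervals $(u'-P,u]$ and $(z-P,z]$ overlap in at least $W$ slots. The overlap contains more than $\nu$ visits of the task, and one of them is quiet. This contradicts (4).

So in the zone each frame task occupies exactly one class modulo its bound. These classes are pairwise disjoint, because the zone is longer than $P$.

**The frame is a translate of the original.** We show by induction along the spare slots that these classes make up the sets $S_d-\theta(z)$. For sufficiently negative $z$, this holds with $\theta(z)=0$. Let $z'$ be the next spare slot. If the gap is not long, the two zones overlap in at least $8W$ slots. The classes then agree, and we put $\theta(z')=\theta(z)$.

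If the gap is long, number the visits of a frame task $X$ consecutively. They have the form $u_X+jm$ in the first zone and $u_X-e_X+jm$ in the second, with $e_X\ge0$. Define $E$ as in Lemma 6. If $t$ is in the first zone and $t+qP$ is in the second, the frame tasks have exactly $E(t)$ excess visits in $[t,t+qP)$.

Take $q=2$ and $t\in[z-P/2,z+P/2)$. The interval contains a visit of the guard, so (3) gives $E(t)\le1$ whenever $t$ is quiet. Lemma 6, translated by $\theta(z)$, now gives the claim with $\theta(z')-\theta(z)\in\{0,1\}$.

**Movers follow the calendar in a zone.** Let $(x_j)$ be the visits of a mover. We claim that if $x_j,x_l$ lie in the zone and $0\le l-j\le T$, then
$$|x_l-x_j-(l-j)P/T|\le\varepsilon.$$
The upper estimate follows from the bound of the mover, since $TD\le\varepsilon$.

Suppose that the lower estimate fails, and let $x_i$ be the last visit not after $\min(x_j,z)$. If $l\le i+T$, adding up the steps gives
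$$x_{i+T}-x_i<P-\varepsilon+TD<P-\nu .$$
If $l>i+T$, then $i<j$, so $x_i>z-P/T-D$ and again $x_{i+T}<x_l<x_i+P-\nu$. In both cases $[t,t+P)$ contains $T+1$ visits of the mover for every $t\in[x_i-\nu,x_i]$. One such $t$ is quiet, contrary to (4). This proves the claim.

Every visit in the zone belongs to a sequence of $T$ consecutive visits in the zone. These visits avoid the frame, so Lemma 7 applies to them after translation by $\theta(z)$. Hence the visits in the zone are translated open slots of consecutive days. In particular, the $k$ movers occupy the $k$ open slots of every day $i$ with
$$|\sigma_i-\theta(z)-z|\le P-4W.\tag{5}$$

**The run.** Across a gap that is not long, the ranges (5) of the two spare slots share a day. For a long gap $(z,z')$ with midpoint $\mu$, let $i$ be the last day with $\sigma_i-\theta(z)\le\mu-5W$. Day $i$ satisfies (5) for $z$, and day $i+12$ satisfies it for $z'$. Declare $(i,i+12)$ a lapse, and enforce all days that are not strictly inside a lapse. The lapses have the positions stated in (2), and they are more than $3T/2$ days apart.

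Suppose that a mover goes from hour $u$ to hour $u'$ in $q\le12$ days, making exactly $q$ steps. Allowing for the ranks and for one change of offset, we get
$$qW+K(u'-u)-k\ \le\ q(W+K\delta+k).$$
Since $K>13k$, this gives $u'-u\le q\delta$. So the ascent condition holds outside lapses.

In a lapse, every mover makes at least $12$ steps, since $11$ steps are too short. Declare a mover exempt if it makes more. Take $t$ in the middle third between $\sigma_{i-1}-\theta(z)$ and $\sigma_i-\theta(z)$. Then $t$ is quiet, $t$ lies in the zone of $z$, and $t+P$ lies in the zone of $z'$. Each exempt mover has an excess visit in $[t,t+P)$, so (3) gives
$$\#\{\text{exempt movers}\}+E(t)\le1 .$$
Thus at most one mover is exempt, which completes the proof of (2).

If the offset increases, then by Lemma 6 we have $E\ge1$ on a class modulo $ab$. Since $ab<W/3$, we can choose $t$ in this class, and then no mover is exempt. This proves the third claim of the lemma. ∎
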